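\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Sk{\mathcal{C}}
\def\one{\mathbf{1}}
\def\Regret{\mathrm{Regret}}
\def\clip{\mathrm{clip}}
\def\ens{\mathrm{ens}}

\title{An Analysis of Ensemble Sampling in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble sampling is the exploration mechanism of bootstrapped DQN with randomized prior functions, yet its regret has been bounded only for bandits. We prove a regret bound for episodic reinforcement learning with function approximation. In a $d$-dimensional linear MDP with horizon $H$, an ensemble of $\tilde O(dH^2)$ value functions, whose perturbations are never redrawn, incurs regret $\tilde O(dH^{5/2}\sqrt T)$ over $T$ episodes. The dependence on the number of actions is polylogarithmic. A dimension-free version covers kernel models, including the neural tangent kernel, and gives sublinear regret with $o(\sqrt T)$ models. The analysis rests on a chaining argument over sparse approximations of the data and on a new way to obtain optimism from clipped targets.
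\end{abstract}

\section{Introduction}

Thompson sampling (TS) explores by acting on a random draw from a posterior distribution. In reinforcement learning, randomized least-squares value iteration (RLSVI) imitates such a draw by perturbing all past data afresh and fitting a value function to the result \citep{osband2016rlsvi}. Refitting a large model to new noise in every episode is expensive. Ensemble sampling (ES) instead keeps $M$ models, each with a random prior function and data perturbations that are drawn once, and follows one model per episode \citep{lu2017,osband2019}. With neural networks as models, this is the scheme behind bootstrapped DQN with randomized priors \citep{osband2016dqn,osband2018}.

\citet{qin2022} gave the first correct regret analysis of ES. They treated the linear bandit as a test case and named two settings of greater interest, episodic reinforcement learning and wide neural networks. Later work has made the linear bandit theory nearly sharp. To our knowledge, no regret bound is known for ES in reinforcement learning. Nor is one known for infinite-dimensional models unless the ensemble grows at least linearly with the number of actions.

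This paper treats both settings (Theorem~\ref{thm:main}). Each model is trained on its own targets, and the agent follows a single model greedily. There are no bonuses, no maximization across models, and no resampling of perturbations. The only addition to ensemble RLSVI is that targets are clipped to a fixed interval. The required ensemble size is linear in an effective dimension, up to logarithms. For linear MDPs with polynomially many actions, the regret is linear in $d$, whereas existing bounds for RLSVI with \emph{fresh} noise scale as $d^{3/2}$ or $d^2$.

Two intermediate results may be useful elsewhere. The first concerns the ensemble alone (Theorem~\ref{thm:ensemble}). Although the models choose their own training data, their predictions retain the light tails and the spread of independent Gaussian samples. The second is a general regret bound (Theorem~\ref{thm:general}), which shows that these two properties suffice for deep exploration when the clipping interval extends well above the range of true values. Some such margin is needed: clipping to $[0,H]$ can cause linear regret for exponentially many episodes (Proposition~\ref{prop:clip}).

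Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the problem and the algorithm. Section~\ref{sec:main} states the main result. Sections~\ref{sec:ensemble} and~\ref{sec:general} prove the two intermediate results, and Section~\ref{sec:completion} finishes the proof. Section~\ref{sec:conclusion} lists open questions.

\section{Related work}\label{sec:related}

ES was formalized by \citet{lu2017}. \citet{qin2022} identified an error in that analysis and proved a Bayesian regret bound that reaches order $\sqrt T$ when $M$ is linear in $T$. \citet{janz2024} showed that $O(d\log T)$ models suffice for a symmetrized algorithm. Regret $\tilde O(d^{3/2}\sqrt T)$ was obtained by \citet{lee2024} with $O(K\log T)$ models for $K$ actions, and by \citet{janz2026} with $O(d\log T)$ models. The latter paper also shows that $d/2$ models are too few on the unit ball. \citet{hwang2026} obtain regret $\tilde O(d\sqrt{T\log K})$ by periodically redrawing the ensemble. \citet{sun2025} treat generalized linear and neural bandits with ensembles that grow linearly in $K$. All of these results concern bandits. The ensemble method of \citet{cassel2026} applies to tabular MDPs and acts on quantiles of ensemble estimates.

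RLSVI with fresh noise was analyzed in tabular MDPs by \citet{osband2019} and \citet{russo2019}. For linear MDPs \citep{jin2020}, \citet{zanette2020} compute a confidence width at each state-action pair and substitute an optimistic default value where it is large. \citet{ishfaq2021} maximize over many fresh samples in every backup. In kernel MDPs, \citet{yang2020} analyze optimistic value iteration. Their bound contains a covering number and is sublinear only when the spectrum decays quickly. \citet{vakili2023} obtain sharper rates for Mat\'ern kernels by partitioning the domain.

Our proof borrows several ideas. Bounding regret through a constant probability of optimism follows \citet{agrawal2013}, \citet{abeille2017} and \citet{russo2019}. \citet{janz2026} bounded the fraction of models that exceed a threshold in a fixed direction. We reprove the version we need, and replace their net over directions, which cannot work in infinite dimension. Our sparse approximations come from leverage score sampling \citep{spielman2011,musco2017}. \citet{wang2020} use subsampling within a reinforcement learning algorithm, whereas here it occurs only in the proof. Conditioning on the environment's randomness follows \citet{ng2000}. Lemma~\ref{lem:uniform} combines sequential chaining \citep{rakhlin2015} with perceptron covers \citep{zhang2002}. Letting the regularizer grow with $T$ follows \citet{whitehouse2023}.

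\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\|u\|_\Lambda^2=u^\top\Lambda u$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Episodic MDPs with features}

An MDP has a standard Borel state space, $K\ge2$ actions, horizon $H$, and a fixed initial distribution. At step $h$ of episode $t=0,\dots,T-1$, the agent sees $S_{t,h}$, chooses $A_{t,h}$, and receives a reward $R_{t,h}\in[0,1]$. The mean rewards $r_h$ and transition kernels $P_h$ are unknown. Let $V^\pi_h$ be the value function of a policy $\pi$, and let $\pi^*$ be a deterministic optimal policy with value function $V_h^*$. If the agent follows $\pi_t$ in episode $t$, then
\[
\Regret(T)=\sum_{t=0}^{T-1}\E\left[V_1^*(S_{t,1})-V_1^{\pi_t}(S_{t,1})\right].
\]

The agent knows a measurable feature map $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|\le1$. We allow $d=\infty$, in which case $\R^d$ means $\ell_2$.

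\begin{assumption}\label{ass:linear}
There is $B\ge1$ such that, for every $h$, every $b\ge H$ and every measurable $V$ with values in $[0,b]$, we have $r_h+P_hV=\phi^\top\bar\theta$ for some $\bar\theta$ with $\|\bar\theta\|\le Bb$.
\end{assumption}

This is the kernel MDP assumption of \citet{yang2020}. Linear MDPs satisfy it with $B=2\sqrt d$. We apply it only to the targets that the algorithm constructs.

Define the information gain and the effective dimension by
\[
\gamma_T(\lambda)=\sup\log\det\Big(I+\frac1\lambda\sum_{i=1}^T\phi(s_i,a_i)\phi(s_i,a_i)^\top\Big),
\qquad
d_T=\min\{k\in\{1,2,\dots\}:\gamma_T(k)\le k\},
\]
where the supremum is over all sequences of state-action pairs. Since $\gamma_T(\lambda)\le T/\lambda$, we always have $d_T\le\lceil\sqrt T\rceil$.

\subsection{Ensemble sampling}

The parameters are the ensemble size $M$, a noise scale $\sigma$, a regularizer $\lambda$, and a clipping level $L$. Write $\clip(x)=\min\{L,\max\{0,x\}\}$ and $\phi_{i,h}=\phi(S_{i,h},A_{i,h})$. For each step $h$, model $m$ has a prior function
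\[
f^m_h(s,a)=\sigma\lambda^{-1/2}\phi(s,a)^\top g^m_h,\qquad g^m_h\sim N(0,I).
\]
It also has a perturbation $W^m_{i,h}\sim N(0,1)$ for each observed transition. In episode $t$, set $V^m_{H+1}=0$ and, for $h=H,\dots,1$,
\begin{equation}\label{eq:fit}
\begin{aligned}
\theta^m_h&=\arg\min_\theta\ \lambda\|\theta\|^2+\sum_{i<t}\Big(R_{i,h}+\sigma W^m_{i,h}+V^m_{h+1}(S_{i,h+1})-f^m_h(S_{i,h},A_{i,h})-\phi_{i,h}^\top\theta\Big)^2,\\
Q^m_h&=f^m_h+\phi^\top\theta^m_h,\qquad V^m_h(s)=\clip\big(\max_aQ^m_h(s,a)\big).
\end{aligned}
\end{equation}
Let $\pi^m$ be greedy for $Q^m$, with ties broken in a fixed order. We suppress the dependence of these objects on $t$.

\begin{algorithm}[H]
\caption{Ensemble sampling for episodic reinforcement learning}\label{alg:es}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M,\sigma,\lambda,L$
\STATE \textbf{Sample}: independent $g^m_h\sim N(0,I)$ for $m\in[M]$, $h\in[H]$
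\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Sample}: $m_t$ uniformly from $[M]$
\STATE \textbf{Execute}: the policy $\pi^{m_t}$ given by \eqref{eq:fit} for one episode
\STATE \textbf{Store}: the transitions and independent $W^m_{t,h}\sim N(0,1)$ for $m\in[M]$, $h\in[H]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $d=\infty$, the prior functions are Gaussian processes and \eqref{eq:fit} is kernel ridge regression. In that case $u^\top g$ denotes the almost surely convergent series. After conditioning on variables independent of $g$, our proofs apply $g$ only to fixed finite-dimensional spaces, or to bounded families of vectors integrated against a fixed measure. Linearity and exchange with integrals therefore hold almost surely, and we ignore the null sets.

\section{A regret bound for ensemble sampling}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,c_3$ for which Algorithm~\ref{alg:es} with $L=c_1H\sqrt\ell$ has the following guarantees under Assumption~\ref{ass:linear}.
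\begin{enumerate}
\item[(a)] For any $d\le\infty$, let $\ell=\log(2THK)$, $\lambda=c_3d_TH^2\ell^5$ and $\sigma=16BL\sqrt{H\lambda}$. With $M=\lceil c_2d_TH^2\ell^4\rceil$,
\[
\Regret(T)\le C\,B\,d_T\,H^{7/2}\ell^{7/2}\sqrt T.
\]
\item[(b)] If $d<\infty$ and $B\le2\sqrt d$, let $\ell=\log(2dTHK)$, $\lambda=1$ and $\sigma=c_3L\sqrt{dH\ell}$. With $M=\lceil c_2dH^2\ell^5\rceil$,
\[
\Regret(T)\le C\,d\,H^{5/2}\ell^2\sqrt T.
\]
\end{enumerate}
\end{theorem}

The bounds hold for each MDP in the class, and hence for Bayesian regret under any prior on the class. They do not depend on the number of states.

\paragraph{Kernels and wide networks}
Suppose that, for each $k$, all features lie within distance $O(k^{-\alpha})$ of some $k$-dimensional subspace. Splitting the Gram matrix along this subspace gives $\gamma_T(\lambda)\le k\log(1+T)+O(k^{-2\alpha}T/\lambda)$ for $\lambda\ge1$. Taking $k=\lceil T^{1/(2+2\alpha)}\rceil$ in part (a) yields, for fixed $B$, $H$ and $K$,
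\[
M=\tilde O\big(T^{1/(2+2\alpha)}\big),\qquad \Regret(T)=\tilde O\big(T^{1-\alpha/(2+2\alpha)}\big).
\]
Every H\"older continuous feature map on a bounded subset of a Euclidean space has some $\alpha>0$, as one sees by spanning the features of a net. An example is the neural tangent kernel \citep{jacot2018} of a two-layer ReLU network on the sphere, whose feature map is $\frac12$-H\"older \citep{bietti2019}.

\paragraph{Comparison with RLSVI}
In linear MDPs, \citet{zanette2020} obtain $\tilde O(d^2H^{5/2}\sqrt T)$ and \citet{ishfaq2021} obtain $\tilde O(d^{3/2}H^2\sqrt T)$. Part (b) improves the power of $d$ in both, at the price of a polylogarithmic dependence on $K$ and, relative to the second, a factor $\sqrt H$. Up to logarithms, it is within a factor $H$ of the bound $\tilde O(dH^{3/2}\sqrt T)$ for variance-weighted optimism \citep{he2023}. Our proof also applies unchanged if the ensemble is redrawn in every episode, so Theorem~\ref{thm:main} holds for RLSVI with clipped targets.

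\paragraph{Comparison with ES for bandits}
For $H=1$ and polynomially many actions, part (b) gives regret $\tilde O(d\sqrt T)$ with $\tilde O(d)$ models. This is the rate of \citet{hwang2026}, obtained here without redrawing. Part (a) replaces the ambient dimension by the effective dimension in both the regret and the ensemble size.

\paragraph{The clipping level}
True values lie in $[0,H]$, so $L=H$ may seem the natural choice. Appendix~\ref{app:clip} shows that it fails.

\begin{proposition}\label{prop:clip}
There is an absolute constant $c$ with the following property. Let $H\ge20$, $\ell=\log(2dTHM)$, $d\ge cH^2\ell$ and $\sigma\ge cH\sqrt\ell$. On some $d$-dimensional linear MDP with two actions, Algorithm~\ref{alg:es} with $\lambda=1$ and $L=H$ has
\[
\Regret(T)\ge\frac H{20}\Big(\frac T4-\frac{d\sigma^2}{H^2}\Big).
\]
\end{proposition}

\section{Ensembles trained on adaptive data}\label{sec:ensemble}

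This section does not involve an MDP. Let $\X$ be a fixed set of $N$ vectors and let $(\mathcal F_j)_{j=0}^n$ be a filtration. Let $g^1,\dots,g^M$ be independent, $\mathcal F_0$-measurable standard Gaussian vectors. For $j\in[n]$, let $x_j\in\X$ be $\mathcal F_{j-1}$-measurable, and let $(W^m_j)_{m\in[M]}\sim N(0,I)$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Put
\begin{equation}\label{eq:xi}
\Lambda=\lambda I+\sum_{j=1}^nx_jx_j^\top,\qquad Z^m=\sqrt\lambda\,g^m+\sum_{j=1}^nW^m_jx_j,\qquad \xi^m=\Lambda^{-1}Z^m.
\end{equation}
Assume that $\sum_j\|x_j\|^2_{\Lambda^{-1}}\le\Gamma$ always, where $\Gamma\ge1$.

For inputs fixed in advance, the $\xi^m$ are independent with law $N(0,\Lambda^{-1})$. In ES the inputs depend on the noise. \citet{qin2022}, following \citet{lu2017}, pay for this with a union bound over the possible action counts, whose logarithmic cost is linear in $N$. We approximate $\Lambda$ at a sequence of accuracies instead.

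For $\epsilon\in(0,\frac12]$, let $\Sk(\epsilon)$ be the set of operators $\lambda I+\sum_iq_ix_i'x_i'^\top$ with $q_i\in[n]$, $x_i'\in\X$, and at most $14\Gamma\log(8n)/\epsilon^2$ terms. Then
\begin{equation}\label{eq:count}
\log|\Sk(\epsilon)|\le\chi/\epsilon^2,\qquad\text{where }\chi=14\Gamma\log(8n)\log(2nN).
\end{equation}
An \emph{$\epsilon$-sketch} is an element $\Lambda'\in\Sk(\epsilon)$ with $(1-\epsilon)\Lambda\preceq\Lambda'\preceq(1+\epsilon)\Lambda$.

\begin{lemma}\label{lem:sketch}
For every realization of the inputs, an $\epsilon$-sketch exists.
\end{lemma}
\begin{proof}
Let $a=\epsilon^2/(3\log(8n))$ and $l_j=\|x_j\|^2_{\Lambda^{-1}}$. Let $q_j$ be the largest integer in $[n]$ with $q_jl_j\le a$, or $1$ if there is none. Independently for each $j$, give $x_j$ weight $w_j=q_j$ with probability $1/q_j$, and weight zero otherwise.

The matrices $Y_j=(w_j-1)\Lambda^{-1/2}x_jx_j^\top\Lambda^{-1/2}$ are centered and act on a space of dimension at most $n$. They satisfy $\|Y_j\|\le a$ and $\sum_j\E Y_j^2\preceq aI$. By Fact~\ref{fact:bernstein} in Appendix~\ref{app:facts}, $\|\sum_jY_j\|\le\epsilon$ with probability at least $3/4$. Since $1/q_j\le2l_j/a+1/n$, Markov's inequality shows that at most $4\Gamma/a+2$ weights are nonzero with probability at least $1/2$. Some outcome has both properties.
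\end{proof}

Set $\epsilon_0=10^{-5}$ and let $\bar\Lambda$ be the first $\epsilon_0$-sketch in a fixed ordering. For a probability space $(\Omega,\nu)$, we use the Orlicz norm $\|X\|_\psi=\inf\{c>0:\int e^{X^2/c^2}d\nu\le2\}$. For an $M$-tuple of functions, we use the norm $\|X\|_\ens=(\frac1M\sum_m\|X^m\|_\psi^2)^{1/2}$.

\begin{theorem}\label{thm:ensemble}
For each $\Lambda'\in\Sk(\epsilon_0)$, fix a measurable vector-valued map $u(\Lambda',\cdot)$ on $\Omega$ with $\|u(\Lambda',\omega)\|_{\Lambda'^{-1}}\in\{0,1\}$. Let $X^m(\omega)=u(\bar\Lambda,\omega)^\top\xi^m$ and $\delta\in(0,1)$. If $M\ge C\,\Gamma\log^3(2n)\log(2nN/\delta)$ for a sufficiently large absolute constant $C$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $\|X\|_\ens\le8$;
\item[(ii)] outside a set of $\nu$-measure at most $\delta$, every $\omega$ with $u(\bar\Lambda,\omega)\ne0$ satisfies $X^m(\omega)\ge1$ for at least $M/20$ indices $m$.
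\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A fixed family of directions.} Fix a map $\omega\mapsto v(\omega)$. For fixed $\omega_1,\dots,\omega_M$ and real $\alpha_1,\dots,\alpha_M$, successive conditioning gives
\[
\E\prod_m\exp\big(\alpha_mv(\omega_m)^\top Z^m-\tfrac12\alpha_m^2\|v(\omega_m)\|_\Lambda^2\big)=1.
\]
Integrating over independent $\omega_m\sim\nu$ and $\alpha_m\sim N(0,1)$ yields
\[
\E\prod_m\int\big(1+\|v\|_\Lambda^2\big)^{-1/2}\exp\Big(\frac{(v^\top Z^m)^2}{2(1+\|v\|_\Lambda^2)}\Big)d\nu=1.
\]
When $\|v\|_\Lambda\le1$, the integrand is at least $2^{-1/2}\exp((v^\top Z^m)^2/4)$. Also, Jensen's inequality gives $\|Y\|_\psi^2\le4+6\log\int e^{Y^2/4}d\nu$ for any $Y$. By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:fixed}
\sup_\omega\|v(\omega)\|_\Lambda\le1\quad\Longrightarrow\quad\|v^\top Z\|_\ens\le3+3\sqrt{\log(1/\eta)/M}.
\end{equation}

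\emph{Chaining.} Let $\epsilon_k=2^{-k}\epsilon_0$ and $J=\lceil\log_2(2n)\rceil$. Choose $\epsilon_k$-sketches $\Lambda_k$ with $\Lambda_0=\bar\Lambda$ and $\Lambda_J=\Lambda$. The last choice is allowed because $\epsilon_J^{-2}\ge n$. With $u=u(\bar\Lambda,\omega)$, write
\[
\Lambda^{-1}u=\sum_{k=0}^Jv_k,\qquad v_0=\Lambda_0^{-1}u,\qquad v_k=(\Lambda_k^{-1}-\Lambda_{k-1}^{-1})u.
\]
We have $\|(\Lambda_k^{-1}-\Lambda^{-1})u\|_\Lambda\le\frac{\epsilon_k}{1-\epsilon_k}\|u\|_{\Lambda^{-1}}\le\frac43\epsilon_k$. Hence $\|v_0\|_\Lambda\le2$ and $\|v_k\|_\Lambda\le4\epsilon_k$ for $k\ge1$.

The map $v_k$ is determined by at most three sketches, so by \eqref{eq:count} it belongs to a fixed set of at most $\exp(3\chi/\epsilon_k^2)$ maps. Apply \eqref{eq:fixed} to each of them after rescaling, and put $\chi'=3\chi+\log(4(J+1)/\delta^2)$. With probability at least $1-\delta^2/4$,
\[
\|v_0^\top Z\|_\ens\le6+6\epsilon_0^{-1}\sqrt{\chi'/M},\qquad \|v_k^\top Z\|_\ens\le12\epsilon_k+12\sqrt{\chi'/M}\quad(k\in[J]).
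\]
The assumption on $M$ makes $J\sqrt{\chi'/M}\le\epsilon_0/12$. Summing over $k$ gives
\begin{equation}\label{eq:chain}
\|v_0^\top Z\|_\ens\le7,\qquad\|X-v_0^\top Z\|_\ens\le13\epsilon_0.
\end{equation}
This proves (i).

\emph{Spread.} Let $F(x)=\min\{1,(x-1)_+\}$ and $\bar s=1/(1-\epsilon_0)$. For a standard normal $G$, we have $\E F(\sqrt{\bar s}\,G)\ge\E F(G)>0.074$. Fix a vector $v$. Let $Z^m_j$ be the sum in \eqref{eq:xi} stopped after $j$ inputs, and let $s_j=\lambda\|v\|^2+\sum_{i\le j}(v^\top x_i)^2$. For $\beta=0.04$, define
\[
Y_j=\one\{s_j\le\bar s\}\prod_m\E_G\exp\Big(-\beta F\big(v^\top Z^m_j+\sqrt{\bar s-s_j}\,G\big)\Big).
\]
The sequence $s_j$ is predictable and nondecreasing. Given $\mathcal F_{j-1}$, the $M$ increments of $v^\top Z^m_j$ are independent $N(0,s_j-s_{j-1})$ variables. Hence $Y_j$ is a supermartingale, and Hoeffding's lemma gives
\[
\E Y_n\le\E Y_0\le\big(\E e^{-\beta F(\sqrt{\bar s}G)}\big)^M\le\exp\big(-0.074\beta M+\beta^2M/8\big).
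\]
Suppose $\bar s-3\epsilon_0\le s_n\le\bar s$. Since $F$ is $1$-Lipschitz, Jensen's inequality gives $Y_n\ge\exp(-\beta\sum_m[F(v^\top Z^m)+0.006])$. By Markov's inequality,
\[
\Prob\Big(\bar s-3\epsilon_0\le\|v\|_\Lambda^2\le\bar s\ \text{ and }\ \tfrac1M\textstyle\sum_mF(v^\top Z^m)\le0.058\Big)\le e^{-M/5000}.
\]

Now fix $\omega$. If $u\ne0$, then $\|v_0(\omega)\|_\Lambda^2$ lies in $[1/(1+\epsilon_0),\bar s]\subset[\bar s-3\epsilon_0,\bar s]$. A union bound over $\Sk(\epsilon_0)$ shows that, except with probability $\delta^2/4$, either $u=0$ or $\frac1M\sum_mF(v_0^\top Z^m)>0.058$. Applying \eqref{eq:chain} with the point mass at $\omega$ in place of $\nu$ gives $\frac1M\sum_m|X^m(\omega)-v_0^\top Z^m|\le13\epsilon_0$, except with probability $\delta^2/4$. Because $F(x)\le\one\{x\ge1\}$, the conclusion of (ii) fails at this $\omega$ with probability at most $\delta^2/2$. By Fubini's theorem and Markov's inequality, the set where it fails has measure greater than $\delta$ with probability at most $\delta/2$.
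\end{proof}

\section{A general regret bound}\label{sec:general}

Fix an episode $t$. Let $\Lambda_h=\lambda I+\sum_{i<t}\phi_{i,h}\phi_{i,h}^\top$, and let $\bar\theta^m_h$ be the minimum-norm vector with $r_h+P_hV^m_{h+1}=\phi^\top\bar\theta^m_h$. Define the perturbation and the estimation error by
\begin{align}
\xi^m_h&=\Lambda_h^{-1}\Big(\sqrt\lambda\,g^m_h+\sum_{i<t}W^m_{i,h}\phi_{i,h}\Big),\notag\\
e^m_h&=\Lambda_h^{-1}\Big(\sum_{i<t}\phi_{i,h}\big[R_{i,h}+V^m_{h+1}(S_{i,h+1})-\phi_{i,h}^\top\bar\theta^m_h\big]-\lambda\bar\theta^m_h\Big).\label{eq:e}
\end{align}
Stack the $H$ steps to form $\xi^m,e^m\in(\R^d)^H$ and the block diagonal operator $\Lambda$. Let $\varphi_h(s,a)$ be $\phi(s,a)$ placed in block $h$. Solving \eqref{eq:fit} gives
\begin{equation}\label{eq:bellman}
Q^m_h=r_h+P_hV^m_{h+1}+\varphi_h^\top\zeta^m,\qquad\zeta^m=\sigma\xi^m+e^m.
\end{equation}
Let $\mathcal E_t$ be the event that $\|e^m\|_\Lambda\le\sigma/4$ for every $m$ in episode $t$.

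\begin{theorem}\label{thm:general}
There are absolute constants $c_1,c_2$ such that the following holds under Assumption~\ref{ass:linear}. Let $\ell\ge\log(2THK)$, $\lambda\ge1$ and $\gamma\ge\max\{1,\gamma_T(\lambda)\}$. If $L\ge c_1H\sqrt\ell$ and $M\ge c_2\gamma H^2\ell^4$, then for every $\sigma>0$,
\[
\Regret(T)\le C\sigma H\sqrt{\gamma T\log K}+3+H\sum_{t=0}^{T-1}\Prob(\mathcal E_t^c).
\]
\end{theorem}

The first term is the cost of exploration. The last term accounts for episodes in which the noise fails to dominate the estimation error.

\subsection{Proof of Theorem~\ref{thm:general}}

We first put the problem in the form of Section~\ref{sec:ensemble}. Generate each initial state, and each pair of reward and next state, as a fixed function of an independent uniform variable and of the current step, state and action. Condition on all these uniform variables. Each episode can then reach at most $K+\dots+K^H$ state-action pairs, and these do not depend on the agent's randomness. The stacked data, padded with zero vectors, thus satisfy the hypotheses of Section~\ref{sec:ensemble} with
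\[
n=TH,\qquad N\le3TK^H,\qquad\Gamma=H\gamma.
\]
The value of $\Gamma$ follows by applying $x/(1+x)\le\log(1+x)$ to eigenvalues. Let $\bar\Lambda$ be the sketch, which is also block diagonal, and write $|y|=\sigma\|y\|_{\bar\Lambda^{-1}}$ for vectors $y$.

Next we choose the directions. Let $\E^\pi$ denote expectation over a new trajectory $(S_h,A_h)_h$ of a policy $\pi$, with the data and the ensemble held fixed. Write $\E^*$ and $\Prob^*$ when $\pi=\pi^*$. Set $\rho=22000H$ and $y_{H+1}=0$, and define recursively
\begin{equation}\label{eq:y}
y_h(s)=\varphi_h(s,\pi_h^*(s))+\E^*\big[y_{h+1}(S_{h+1})\one\{|y_{h+1}(S_{h+1})|\le\rho\}\,\big|\,S_h=s\big].
\end{equation}
We include a step $0$ with a single state, the \emph{root}, and $\varphi_0=0$. This defines $y_0$. For $h\in[H]$, call $(h,s)$ \emph{uncertain} if $|y_h(s)|>\rho$. Thus $y_h(s)$ is the expected sum of features that $\pi^*$ collects before it next enters an uncertain state.

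Let $\nu$ be the equal mixture of the following three distributions on disjoint index sets. Each index $\omega$ carries a vector $y(\omega)$.
\begin{enumerate}
\item The point mass at the root, with vector $y_0$.
\item The law of $(h,S_h)$ under $\pi^*$ for uniform $h\in[H]$, with vector $y_h(S_h)$.
\item The law of the first $k$ steps of a trajectory with uniformly random actions, for uniform $k\in[H]$, with vector $\Phi_k=\sum_{h\le k}\varphi_h(S_h,A_h)$.
\end{enumerate}
These vectors depend on the data only through $\bar\Lambda$. Apply Theorem~\ref{thm:ensemble} with $u=y/\|y\|_{\bar\Lambda^{-1}}$, taking $u=0$ if $y=0$, and with $\delta=1/(15H^2T)$. Its condition on $M$ holds when $c_2$ is large, because $\log(2nN/\delta)\le CH\ell$.

Let $\mathcal G_t$ be the event that $\mathcal E_t$ and both conclusions of Theorem~\ref{thm:ensemble} hold. Write $\kappa_m=\|X^m\|_\psi$. On $\mathcal G_t$,
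\begin{equation}\label{eq:key}
\frac1M\sum_m\kappa_m^2\le64,\qquad
\Big|\,y(\omega)^\top\zeta^m-|y(\omega)|\,X^m(\omega)\Big|\le\tfrac12|y(\omega)|.
\end{equation}

The main step is optimism. Clipping makes values nonlinear in the noise, and uncertain states can cancel in the expected features of $\pi^*$. We use an asymmetry: at an uncertain state, a model can underestimate the value by at most $H$, while it overestimates by order $\rho$ with constant probability.

\begin{lemma}\label{lem:optimism}
On $\mathcal G_t$, at least $M/100$ models satisfy $\E^*[V^m_1(S_1)-V_1^*(S_1)]\ge-2/T$.
\end{lemma}
\begin{proof}
Fix $m$. Let $\Delta_h=V^m_h-V^*_h$ and
\[
D_h(s)=\varphi_h(s,\pi_h^*(s))^\top\zeta^m+\E^*[\Delta_{h+1}(S_{h+1})\mid S_h=s].
\]
We must bound $D_0$ from below. For $h\ge1$, \eqref{eq:bellman} and the definition of $V^m_h$ give
\begin{equation}\label{eq:delta}
\Delta_h\ge-H,\qquad\Delta_h\ge\min\{L-H,D_h\}.
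\end{equation}
Define the overshoot $O_h(s)=(y_h(s)^\top\zeta^m-(L-H-\rho))_+$ if $(h,s)$ is not uncertain, and $O_h(s)=0$ otherwise.

Let $b\le\rho$ be any function with $\Delta_h(s)\ge b(h,s)$ at uncertain states. Starting from step $h$, let $\tau$ be the first later step whose state is uncertain, or $H+1$ if there is none. We claim that
\begin{equation}\label{eq:unroll}
D_h(s)\ge y_h(s)^\top\zeta^m+\E^*\Big[b(\tau,S_\tau)\one\{\tau\le H\}-\sum_{h<k<\tau}O_k(S_k)\,\Big|\,S_h=s\Big].
\end{equation}
For $h=H$ this is an equality. Suppose it holds at step $h+1$, and let $s'$ be a state there that is not uncertain. The expectation in \eqref{eq:unroll} is at most $\rho$, so the right side of \eqref{eq:unroll} at $s'$ exceeds $L-H$ by at most $O_{h+1}(s')$. By \eqref{eq:delta}, $\Delta_{h+1}(s')$ is at least that right side minus $O_{h+1}(s')$. At an uncertain $s'$, use $\Delta_{h+1}(s')\ge b(h+1,s')$. Averaging over $s'$ and using \eqref{eq:y} proves the claim at step $h$.

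We apply \eqref{eq:unroll} twice. First take $b=-H$. If $(h,s)$ is uncertain and $X^m(h,s)\ge1$, then $y_h(s)^\top\zeta^m\ge\rho/2$ by \eqref{eq:key}. Together with \eqref{eq:delta}, this shows that
\[
b(h,s)=-H+\frac\rho2\one\{X^m(h,s)\ge1\}-\E^*\Big[\sum_{k>h}O_k(S_k)\,\Big|\,S_h=s\Big]
\]
is another valid choice. Use this choice at the root. With
\[
p=\Prob^*(\tau\le H),\qquad p_m=\Prob^*\big(\tau\le H,\ X^m(\tau,S_\tau)\ge1\big),
\]
we obtain
\begin{equation}\label{eq:root}
D_0\ge y_0^\top\zeta^m-Hp+\frac\rho2p_m-\E^*\sum_{k=1}^HO_k(S_k).
\end{equation}

Call $m$ \emph{typical} if $\kappa_m\le80$. By \eqref{eq:key}, at most $M/100$ models are atypical. Let $a=80\sqrt{\log(240H\rho T)}$, and choose $c_1$ so that $L\ge H+\rho(a+3/2)$. Then \eqref{eq:key} gives $O_k\le\rho(|X^m|-a)_+$. For typical $m$,
\[
\E^*\sum_kO_k(S_k)\le3H\rho\int(|X^m|-a)_+\,d\nu\le3H\rho\int_a^\infty2e^{-x^2/80^2}dx\le\frac1T.
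\]

Suppose first that $p\le1/(HT)$ or $|y_0|\ge2Hp$. The root has $\nu$-measure $1/3>\delta$, so it is not exceptional in Theorem~\ref{thm:ensemble}(ii). Hence at least $M/20$ models satisfy $y_0^\top\zeta^m\ge|y_0|/2$. At least $M/25$ of them are typical, and for these \eqref{eq:root} gives $D_0\ge-2/T$.

Suppose instead that $p>1/(HT)$ and $|y_0|<2Hp$. The policy $\pi^*$ meets the exceptional set with probability at most $3H\delta<p/5$. Therefore
\[
\frac1M\sum_mp_m\ge\frac1{20}\cdot\frac{4p}5=\frac p{25}.
\]
Since $p_m\le p$, at least $M/50$ models have $p_m\ge p/50$, and at least $M/100$ of them are typical. For a typical model, $|X^m(\mathrm{root})|\le80\sqrt{\log6}$, so \eqref{eq:key} gives $y_0^\top\zeta^m\ge-108|y_0|\ge-216Hp$. Then \eqref{eq:root} gives $D_0\ge-217Hp+\rho p/100-1/T\ge-1/T$.
\end{proof}

We next bound the error of a model along a policy. Define
\[
w(\pi)=\big(\E^\pi|\Phi_H|^2\big)^{1/2},\qquad w_m=w(\pi^m),\qquad z_m=\kappa_m\sqrt{\log(6HK^H)}+\tfrac12.
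\]
Write $v^m$, $v^\pi$ and $v^*$ for the averages of $V_1^m$, $V_1^\pi$ and $V_1^*$ over the initial state.

\begin{lemma}\label{lem:width}
On $\mathcal G_t$, for every $m$ and every deterministic Markov policy $\pi$,
\[
v^m-v^{\pi^m}\le z_mw_m\qquad\text{and}\qquad v^\pi-v^m\le z_mw(\pi).
\]
\end{lemma}
\begin{proof}
If $Q^m_h(s,\pi^m_h(s))<0$, then $V^m_h(s)-V_h^{\pi^m}(s)\le0$. Otherwise \eqref{eq:bellman} bounds this difference by $\varphi_h^\top\zeta^m+P_h(V^m_{h+1}-V^{\pi^m}_{h+1})$. Unrolling until the first case occurs gives
\[
v^m-v^{\pi^m}\le\E^{\pi^m}\max_k|\Phi_k^\top\zeta^m|.
\]
Similarly, if $Q^m_h(s,\pi_h(s))>L$, then $V_h^\pi(s)-V^m_h(s)\le0$. Otherwise this difference is at most $-\varphi_h^\top\zeta^m+P_h(V^\pi_{h+1}-V^m_{h+1})$. Hence $v^\pi-v^m\le\E^\pi\max_k|\Phi_k^\top\zeta^m|$.

Let $X^m_k$ be $X^m$ evaluated at the first $k$ steps of the trajectory. The trajectory law of any policy has density at most $K^H$ with respect to that of uniformly random actions. By Jensen's inequality,
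\[
\E^\pi\max_k(X^m_k)^2\le\kappa_m^2\log\E^\pi\sum_ke^{(X^m_k)^2/\kappa_m^2}\le\kappa_m^2\log(6HK^H).
\]
Since $\bar\Lambda$ is block diagonal, $|\Phi_k|\le|\Phi_H|$. Now \eqref{eq:key} and the Cauchy--Schwarz inequality give $\E^\pi\max_k|\Phi_k^\top\zeta^m|\le z_mw(\pi)$.
\end{proof}

On $\mathcal G_t$, let $j$ be a model supplied by Lemma~\ref{lem:optimism}. For every $m$, Lemma~\ref{lem:width} gives
\[
v^*-v^{\pi^m}\le\frac2T+(v^j-v^{\pi^j})+(v^{\pi^j}-v^m)+(v^m-v^{\pi^m})\le\frac2T+z_jw_j+z_mw_j+z_mw_m.
\]
Average over all $m$ and over the at least $M/100$ choices of $j$. Since $\frac1M\sum_mz_m^2\le CH\log K$, the Cauchy--Schwarz inequality gives
\[
\frac1M\sum_m(v^*-v^{\pi^m})\le\frac2T+C\sqrt{H\log K}\ \bar w_t,\qquad\bar w_t^2=\frac1M\sum_mw_m^2.
\]
Because $m_t$ is uniform and $\bar\Lambda^{-1}\preceq2\Lambda^{-1}$, we have $\E\bar w_t^2\le2\sigma^2\,\E\sum_h\|\phi_{t,h}\|^2_{\Lambda_h^{-1}}$. For each $h$, these squared norms sum over $t$ to at most $2\gamma$. This follows from $x\le2\log(1+x)$ on $[0,1]$ and the matrix determinant lemma. Hence $\sum_t\E\bar w_t\le2\sigma\sqrt{H\gamma T}$. Outside $\mathcal G_t$, an event of probability at most $\delta+\Prob(\mathcal E_t^c)$, the episode has regret at most $H$. Summing over episodes proves Theorem~\ref{thm:general}.\qed

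\section{Completion of the proof of Theorem~\ref{thm:main}}\label{sec:completion}

Take $\gamma=d_T$ in part (a) and $\gamma=d\ell$ in part (b). In both cases $\gamma\ge\gamma_T(\lambda)$, so Theorem~\ref{thm:general} applies. It remains to show that $\Prob(\mathcal E_t^c)\le1/(HT)$.

The targets $V^m_{h+1}$ depend on the data, so we need concentration that is uniform over them. Their complexity depends on $\|\theta^m_{h+1}\|$, which in turn grows with $\sigma$. The next two lemmas, proved in Appendix~\ref{app:lemmas}, let us close this loop. Fix $t$, $h$ and $m$, and now let $\delta=1/(3MH^2T)$, so that $\log(1/\delta)\le C\ell$. In this section the constants $C$ do not depend on $c_3$.

\begin{lemma}\label{lem:norm}
With probability at least $1-2\delta$,
\[
\Big\|\Lambda_h^{-1}\sum_{i<t}\phi_{i,h}\big(\sqrt\lambda\,W^m_{i,h}-\phi_{i,h}^\top g^m_h\big)\Big\|\le C\ell\sqrt{H\gamma}.
\]
\end{lemma}

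For $h<H$, let $V_\theta(s)=\clip(\max_a[f^m_{h+1}(s,a)+\phi(s,a)^\top\theta])$. For $h=H$, let $V_\theta=0$. Define
\[
U(D)=\sup_{\|\theta\|\le D}\Big\|\sum_{i<t}\phi_{i,h}\big[R_{i,h}+V_\theta(S_{i,h+1})-(r_h+P_hV_\theta)(S_{i,h},A_{i,h})\big]\Big\|_{\Lambda_h^{-1}}.
\]

\begin{lemma}\label{lem:uniform}
For fixed $D>0$, each of the following holds with probability at least $1-\delta$:
\[
\text{(a) }\ U(D)\le C\big(L\sqrt{\gamma\ell}+D\ell^{3/2}\big),\qquad
\text{(b) }\ U(D)\le CL\sqrt{\gamma+\ell+d\log(1+2DT)}.
\]
\end{lemma}

Let $D=BL+C'\sigma\ell\sqrt{H\gamma/\lambda}$, where $C'$ is one more than the constant in Lemma~\ref{lem:norm}. With probability at least $1-1/(HT)$, Lemma~\ref{lem:norm} and the relevant part of Lemma~\ref{lem:uniform} hold for all $m$ and $h$. On this event we show, by backward induction on $h$, that
\begin{equation}\label{eq:induction}
\|e^m_h\|_{\Lambda_h}\le\frac\sigma{4\sqrt H}\qquad\text{and}\qquad\|\theta^m_h\|\le D.
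\end{equation}
Suppose $h=H$ or $\|\theta^m_{h+1}\|\le D$. Then \eqref{eq:e} gives $\|e^m_h\|_{\Lambda_h}\le\sqrt\lambda BL+U(D)$. In part (a), for $c_3$ large,
\[
\|e^m_h\|_{\Lambda_h}\le\sqrt\lambda BL+C\big(L\sqrt{\gamma\ell}+BL\ell^{3/2}\big)+C\sigma\ell^{5/2}\sqrt{H\gamma/\lambda}
\le2\sqrt\lambda BL+\frac\sigma{8\sqrt H}=\frac\sigma{4\sqrt H}.
\]
In part (b), we have $\log(1+2DT)\le C(\ell+\log c_3)$. So for $c_3$ large,
\[
\|e^m_h\|_{\Lambda_h}\le CL\sqrt{d(\ell+\log c_3)}\le\frac{c_3L\sqrt{d\ell}}4=\frac\sigma{4\sqrt H}.
\]
In both cases, $\theta^m_h$ equals $\bar\theta^m_h+e^m_h$ plus $\sigma/\sqrt\lambda$ times the vector in Lemma~\ref{lem:norm}. As $\|\bar\theta^m_h\|\le BL$ and $\|e^m_h\|\le\sigma/\sqrt\lambda$, we get $\|\theta^m_h\|\le D$. This proves \eqref{eq:induction}.

Summing the squares of the first bound in \eqref{eq:induction} over $h$ shows that $\mathcal E_t$ holds. Theorem~\ref{thm:general} now gives $\Regret(T)\le C\sigma H\sqrt{\gamma T\ell}+4$. Substituting $\sigma$ and $\gamma$ proves Theorem~\ref{thm:main}.\qed

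\section{Concluding remarks}\label{sec:conclusion}

We have shown that a fixed ensemble of independently perturbed value functions explores efficiently in linear and kernel MDPs. Its size need only scale with an effective dimension. This supplies a worst-case form of the extension to episodic reinforcement learning conjectured by \citet{qin2022}, and covers wide networks through their tangent kernel.

Several gaps remain. The noise scale is inflated, as is usual in worst-case analyses of TS, so we do not recover the Bayesian bound of exact TS. Our constants are large, and we do not claim optimal powers of $H$ or, for kernels, of $T$. We assume that the least-squares problems are solved exactly, and we do not treat networks whose features change during training. Finally, the lower bound of \citet{janz2026} on the ensemble size uses infinitely many actions. We do not know whether Algorithm~\ref{alg:es} can succeed with a much smaller ensemble when actions are few.

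\appendix

\section{Proofs of Lemmas~\ref{lem:norm} and~\ref{lem:uniform}}\label{app:lemmas}

We drop the indices $h$ and $m$ where possible.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
By Fact~\ref{fact:self}, with probability at least $1-\delta$,
\[
\sqrt\lambda\,\Big\|\Lambda^{-1}\sum_i\phi_iW_i\Big\|\le\Big\|\sum_i\phi_iW_i\Big\|_{\Lambda^{-1}}\le\sqrt{\gamma+2\log(1/\delta)}.
\]
It remains to bound $\theta_g=\Lambda^{-1}\sum_i\phi_i\phi_i^\top g$. This vector minimizes
\[
\Psi(\theta)=\|\theta\|^2+\lambda^{-1}\sum_i(\phi_i^\top g-\phi_i^\top\theta)^2,
\]
so it suffices to exhibit one $\theta$ with $\Psi(\theta)\le CH\gamma\ell^2$.

Condition on the environment's randomness as in Section~\ref{sec:general}. The features then lie in a fixed set $\X$ of size $N\le3TK^H$. For $\mathcal I\subset\X$, let $\Pi_{\mathcal I}$ be the projection onto its span. Put $b=4\log(2N)$ and $b'=4\log(e/\delta)$. Since $\E\exp(\|\Pi_{\mathcal I}g\|^2/4)\le2^{|\mathcal I|/2}$,
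\[
\E\sum_{\mathcal I\subset\X}\exp\big((\|\Pi_{\mathcal I}g\|^2-b|\mathcal I|)/4\big)\le(1+1/N)^N\le e.
\]
Thus, with probability at least $1-\delta$, we have $\|\Pi_{\mathcal I}g\|^2\le b|\mathcal I|+b'$ for all $\mathcal I$.

Apply Lemma~\ref{lem:sketch} to this step alone, with $\Gamma=\gamma$. It gives a $\frac12$-sketch $\Lambda'$ supported on a set $\mathcal I_0$ of size at most $C\gamma\ell$. Let $\mathcal I$ maximize $\|\Pi_{\mathcal I}g\|^2-2b|\mathcal I|$ among supersets of $\mathcal I_0$, and write $\Pi=\Pi_{\mathcal I}$. Comparing with $\mathcal I_0$ gives $b|\mathcal I|\le\frac12\|\Pi g\|^2+b|\mathcal I_0|$, and hence
\[
\|\Pi g\|^2\le2b|\mathcal I_0|+2b'.
\]
Comparing with $\mathcal I\cup\{\phi_i\}$ gives $(g^\top(I-\Pi)\phi_i)^2\le2b\|(I-\Pi)\phi_i\|^2$. Moreover, $I-\Pi\preceq I-\Pi_{\mathcal I_0}\preceq\lambda\Lambda'^{-1}\preceq2\lambda\Lambda^{-1}$. Therefore
\[
\Psi(\Pi g)\le2b|\mathcal I_0|+2b'+4b\sum_i\|\phi_i\|_{\Lambda^{-1}}^2\le CH\gamma\ell^2.\qedhere
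\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
We use two elementary facts. The map $\theta\mapsto V_\theta(s)$ is $1$-Lipschitz, and $\|\sum_i\phi_ia_i\|_{\Lambda^{-1}}\le(\sum_ia_i^2)^{1/2}$ for all real $a_i$. The prior function is drawn before any data, so we may condition on it.

For (b), apply Fact~\ref{fact:self} at each point of a $1/T$-net of the ball, which has at most $(1+2DT)^d$ points. Passing from the net to the ball adds at most $2$.

For (a), Fact~\ref{fact:self} bounds the contribution of the rewards by $C\sqrt{\gamma\ell}$ with probability $1-\delta/2$. For the next states, generate transition $i$ by drawing two independent outcomes, with states $S_i^+$ and $S_i^-$, and then a uniform sign $\varepsilon_i$ that selects the actual one. Put
\[
d_i(\theta)=V_\theta(S_i^+)-V_\theta(S_i^-),\qquad Y=\sup_{\|\theta\|\le D}\Big\|\sum_i\phi_i\varepsilon_id_i(\theta)\Big\|_{\Lambda^{-1}}\le L\sqrt T.
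\]
Let $\mathcal H$ be generated by the actual history and the agent's randomness. Given $\mathcal H$, the discarded state has law $P_h(\cdot\mid S_{i,h},A_{i,h})$. By Jensen's inequality, the next states contribute at most $\E[Y\mid\mathcal H]$ to $U(D)$.

Fix $\theta$ and an accuracy $\alpha>0$. Start from $\hat\theta=0$ and process the transitions in order. At transition $i$, as long as one of the $2K$ vectors $x=\phi(S_i^\pm,a)$ has $|x^\top(\theta-\hat\theta)|>\alpha$, add $\alpha\,\mathrm{sign}(x^\top(\theta-\hat\theta))\,x$ to $\hat\theta$. Let $\hat\theta_i$ be the result, so that $|d_i(\hat\theta_i)-d_i(\theta)|\le2\alpha$.

Each update lowers $\|\theta-\hat\theta\|^2$ by at least $\alpha^2$, so there are at most $D^2/\alpha^2$ updates. Record the transition, label, action and sign of each update. The resulting transcript belongs to a fixed set of size at most $(5KT)^{D^2/\alpha^2}$. For any fixed transcript, $\hat\theta_i$ is determined before $\varepsilon_i$ is drawn.

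Let $\alpha_k=2^{-k}L$ and $J=\lceil\log_2(2T)\rceil$. Let $d_i^0=0$, and for $k\in[J]$ let $d_i^k$ be the approximation at accuracy $\alpha_k$. Then $|d_i^k-d_i^{k-1}|\le6\alpha_k$. For an arbitrary pair of transcripts at consecutive levels, truncate the differences to $[-6\alpha_k,6\alpha_k]$. After multiplication by $\varepsilon_i$ they are bounded martingale differences, so Fact~\ref{fact:self} applies. By a union bound, with probability at least $1-\delta/(2\sqrt T)$, for all $\theta$ and $k$,
\[
\Big\|\sum_i\phi_i\varepsilon_i(d_i^k-d_i^{k-1})\Big\|_{\Lambda^{-1}}\le C\alpha_k\sqrt{\gamma+\ell+D^2\ell/\alpha_k^2}\le C\big(\alpha_k\sqrt{\gamma\ell}+D\sqrt\ell\big).
\]
The remainder $d_i(\theta)-d_i^J$ contributes at most $2\alpha_J\sqrt T\le L$. Summing over $k$ gives $Y\le y_*:=C(L\sqrt{\gamma\ell}+D\ell^{3/2})$ on this event. By Markov's inequality, $\Prob(Y>y_*\mid\mathcal H)\le1/\sqrt T$ with probability at least $1-\delta/2$. In that case $\E[Y\mid\mathcal H]\le y_*+L$.
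\end{proof}

\section{Proof of Proposition~\ref{prop:clip}}\label{app:clip}

Features are standard basis vectors $b_1,\dots,b_d$, and there are two paths. The \emph{safe} path has feature $b_1$ and reward $0.9$ at every step. The \emph{good} path has reward $1$ at every step. It has feature $b_2$, except at step $2$, where it visits a uniformly random one of $d-1$ states with features $b_2,\dots,b_d$. With probability $1/2$ the initial state forces the safe path. Otherwise the first action selects the path. The two actions are identical everywhere else. This is a linear MDP.

We may assume $T\ge4d\sigma^2/H^2$. Let $n_0=\lfloor(d-1)\sigma^2/(200H^2)\rfloor$. Draw in advance the successive step-$2$ states of the good path, and index the perturbations by step, feature and visit number. This does not change the law of the process. After $n$ visits to a feature at a given step, a model's estimate is
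\[
Q=\frac{(\text{sum of the $n$ targets})+\sigma Z(n)}{n+1},\qquad Z(n)\sim N(0,n+1),
\]
and each target lies in $[0,H+1]$. For large $c$, Gaussian and Chernoff tail bounds show that the following hold together with probability at least $3/4$:
\begin{itemize}
\item $|Z(n)|\le C\sqrt{(n+1)\ell}$ for all models, steps, features and $n\le T$;
\item at least $n_0/4$ of the first $n_0$ episodes are forced, and at least $T/4$ of all episodes are not;
\item in the first $n_0$ uses of the good path, each step-$2$ state $s$ is visited $n_s\le2n_0/(d-1)\le\sigma^2/(100H^2)$ times.
\end{itemize}

Consider any episode before which the good path has been used exactly $n_0$ times. At a step-$2$ state $s$, we have $V^m_2(s)\le H$. Moreover, $V^m_2(s)=0$ unless
\[
\frac{Z(n_s)}{\sqrt{n_s+1}}>-\frac{(H+1)\sqrt{n_s}}\sigma\ge-0.11.
\]
Given the counts, these events are independent across $s$, and each has probability at most $0.55$. Since $\sum_s(n_s/n_0)^2\le2/(d-1)$, Hoeffding's inequality gives $\sum_sn_sV_2^m(s)/n_0\le0.65H$ for every $m$, except with probability $Me^{-(d-1)/100}\le1/4$. Every model then values the good path at no more than $0.65H+2<0.8H$.

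By this time the safe path has at least $n_0/4$ visits, which is a large multiple of $\sigma^2\ell$ when $c$ is large. Each backup along it therefore loses at most $0.1$, and every model values it at $0.8H$ or more.

Hence, with probability at least $1/2$, the good path is used at most $n_0$ times and at least $T/4$ episodes are unforced. Each unforced episode on the safe path costs $H/10$, which proves the proposition.\qed

\section{Facts from the literature}\label{app:facts}

\begin{fact}[\rm Matrix Bernstein inequality, \citealp{tropp2012}]\label{fact:bernstein}
Let $Y_j$ be independent, centered, symmetric $n\times n$ matrices with $\|Y_j\|\le a$ and $\|\sum_j\E Y_j^2\|\le v$. Then
\[
\Prob\Big(\Big\|\sum_jY_j\Big\|>\epsilon\Big)\le2n\exp\Big(-\frac{\epsilon^2}{2v+2a\epsilon/3}\Big).
\]
\end{fact}

\begin{fact}[\rm Self-normalized bound, \citealp{abbasi2012,whitehouse2023}]\label{fact:self}
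Let $x_1,\dots,x_n$ be a predictable sequence in a separable Hilbert space. Let $\eta_1,\dots,\eta_n$ be adapted, with $\E[e^{\alpha\eta_i}\mid\mathcal F_{i-1}]\le e^{\alpha^2c^2/2}$ for all real $\alpha$. Put $\Lambda=\lambda I+\sum_ix_ix_i^\top$. With probability at least $1-\delta$,
\[
\Big\|\sum_ix_i\eta_i\Big\|^2_{\Lambda^{-1}}\le c^2\big(\log\det(\Lambda/\lambda)+2\log(1/\delta)\big).
\]
\end{fact}

\end{document}
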